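# A Fixed Mixture of Fidelities Suffices for Multi-fidelity Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity Bayesian optimisation methods decide at every step which approximation of the objective to evaluate. We determine how much these decisions can be worth in the product-kernel Gaussian process model of Kandasamy et al. (2017).

For every fidelity space and capital, one fixed mixture of fidelities exactly simulates every adaptive algorithm, on every domain, using $O(\log\rho)$ times the capital. Here $\rho$ is at most the ratio of the target cost to the cheapest cost. We also classify fidelity spaces. Two spaces that offer the same posterior variance at a single point, for each amount of capital, simulate each other on every domain with overhead $O(\log^2\rho)$. Both overheads are tight, and neither depends on dimension or smoothness.

These exact statements allow fractional queries. With whole queries only, drawing the fidelities i.i.d. from a fixed distribution attains four times the Bayes-optimal simple regret, plus an arbitrarily small term, with polylogarithmic overhead. Finally, we convert any single-fidelity regret bound into a multi-fidelity one.

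## 1 Introduction

When a black-box function $f:\mathcal X\to\mathbb R$ is expensive, its optimisation can often be guided by cheaper approximations. Kandasamy et al. (2017) proposed to index the approximations by a continuous *fidelity space* $\mathcal Z$, and to model them jointly as a Gaussian process (GP) on $\mathcal Z\times\mathcal X$ with a product kernel. Their algorithm, BOCA, selects a fidelity at each step from the current posterior. They left open whether its division of capital among the fidelities is optimal, and how to treat general fidelity spaces and kernels.

To see why this is delicate, take their example of tuning a classifier that can be trained on $N$ data points for $T$ iterations. An algorithm might use a small $N$ at one point, a small $T$ at a nearby point, and a full training run somewhere else. The approximation errors are correlated across both fidelities and points, so each evaluation helps to correct the others. The best next fidelity therefore appears to depend on the entire history and on the geometry of both spaces.

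This raises two questions. How much can any rule for selecting fidelities gain? And which features of a fidelity space determine its usefulness? Our **main contributions** are as follows.

1. **The value of fidelity selection.** Dividing the capital of every query among the fidelities in fixed proportions loses a factor of at most $4(1+\lceil\log_2\rho\rceil)$ against every adaptive algorithm. The proportions do not depend on the data, the query point, the domain kernel or the goal. The logarithm is necessary.
2. **A classification of fidelity spaces.** A single scalar function determines the power of a fidelity space on all domains, up to a factor $O(\log^2\rho)$ in capital. This factor is also tight.
3. **Guarantees with whole queries.** Algorithms with i.i.d. random fidelities are nearly Bayes-optimal. They can also turn any single-fidelity method into a multi-fidelity method with an explicit regret bound.

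### Related Work

Rules for selecting fidelities have been based on expected improvement (Huang et al., 2006), confidence bounds (Kandasamy et al., 2016, 2017; Lu et al., 2026), the knowledge gradient (Poloczek et al., 2017) and mutual information (Song et al., 2019; Takeno et al., 2020). Where these works give guarantees, they concern a particular rule. Matching or nearly matching lower bounds are known when the approximations obey deterministic bias bounds (Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2024; Poiani et al., 2024). Those models do not describe correlations between the errors of different evaluations.

Fixed allocations have precedents. Hyperband (Li et al., 2018) spreads its budget over logarithmically many levels. Rhee and Glynn (2015) draw the level of a multilevel Monte Carlo estimator (Giles, 2008) at random. Both start from a given chain of approximations, whereas our fidelity space need not be ordered.

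The closest work is that of Liang, Mu and Syrgkanis (2022), which builds on the comparison of Gaussian experiments by Hansen and Torgersen (1974) and Greenshtein (1996). Under conditions on the prior, they show that a history-independent schedule over correlated sources is exactly optimal. Their payoff depends on a *scalar* unknown, and they note that choosing among three or more arms lies outside their framework. This essentially corresponds to a one-point domain. We treat an unknown function, adaptively chosen points and arbitrary fidelity kernels.

We borrow several other ideas. The criterion defining our mixture resembles the equivalence theorem of Kiefer and Wolfowitz (1960). Our scalar invariant is a Bayesian form of the design problem of Elfving (1952). Comparing spaces through such a function parallels the use of $K$-functionals in interpolation theory (Bergh and Löfström, 1976). Further debts are noted where they arise.

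## 2 Preliminaries

### 2.1 Some Background Material

**Gaussian processes:** Suppose a GP is observed with Gaussian noise, and each query is a function of earlier observations and independent randomness. Then the posterior is Gaussian, and is given by the usual formulas as if the realised queries had been fixed in advance. We use this fact throughout.

**Matrices:** $A\preceq B$ means that $B-A$ is positive semidefinite. A scalar function acts on a symmetric matrix through its eigenvalues.

### 2.2 Problem Set Up

**Fidelity spaces and domains:** A *fidelity space* consists of a compact metric space $\mathcal Z$, a target $z_\bullet\in\mathcal Z$, a continuous cost $\lambda>0$, and a continuous kernel $\phi_{\mathcal Z}$ with $\phi_{\mathcal Z}(z,z)=1$. We write $\lambda_{\min},\lambda_{\max}$ for the extreme costs. A *domain* is a set $\mathcal X$ with a kernel satisfying $\phi_{\mathcal X}(x,x)\le1$. We take $\mathcal X$ finite, and treat continuous domains in Remark 14. The model is
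$$g\sim\mathcal{GP}\big(0,\ \phi_{\mathcal Z}(z,z')\,\phi_{\mathcal X}(x,x')\big),\qquad f=g(z_\bullet,\cdot).$$
Neither kernel needs to be radial. The error process $g(z,x)-\phi_{\mathcal Z}(z,z_\bullet)f(x)$ is independent of $f$. The model therefore makes sense for each fixed $f$ in the support of the prior.

**Queries:** Fix $\eta>0$. The query $(z,x,s)$ spends capital $s>0$ and returns $g(z,x)$ plus independent $\mathcal N(0,\eta^2\lambda(z)/s)$ noise. A *whole query* has $s=\lambda(z)$, and is the query of Kandasamy et al. (2017). An *algorithm with capital $\Lambda$* may be adaptive and randomised. It makes finitely many queries, spends at most $\Lambda$, and recommends a point $\hat x$.

**Regret and simulation:** The regret of an algorithm is $S=\mathbb E[\max f-f(\hat x)]$. One more whole query at $(z_\bullet,\hat x)$ makes this an upper bound on the expected simple regret of Kandasamy et al.

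In the spirit of Blackwell (1953), we say that $\mathcal A'$ *simulates* $\mathcal A$ if, for every fixed $f$, it produces a transcript with exactly the law of the transcript of $\mathcal A$. A transcript lists the queries, the observations and the recommendation. In particular, $\mathcal A'$ can achieve the regret of $\mathcal A$.

**Mixtures:** A *mixture* $\pi$ is a finitely supported distribution on $\mathcal Z$. The *mixture query* $(x,s)$ makes the query $(z,x,\pi_zs)$ for every $z$ in the support. A *$\pi$-algorithm* makes only such queries.

**The learning curve:** On a one-point domain with unit prior variance, let $V_\pi(c)$ be the posterior variance of $f$ after a mixture query with capital $c$. Define
$$V(c)=\inf_\pi V_\pi(c),\qquad I_\pi=1/V_\pi-1,\qquad I=1/V-1 .$$
We call $V$ the *learning curve* of the fidelity space. Finally, let
$$\rho=\max_z\ \phi_{\mathcal Z}(z,z_\bullet)^2\,\frac{\lambda(z_\bullet)}{\lambda(z)}\ \le\ \frac{\lambda(z_\bullet)}{\lambda_{\min}},\qquad J=1+\lceil\log_2\rho\rceil .$$

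## 3 BOFM: Bayesian Optimisation with a Fixed Mixture

BOFM wraps around an arbitrary multi-fidelity algorithm $\mathcal A$. It queries the points that $\mathcal A$ asks for, but always with the same mixture. It keeps a store of information about $f$ that it has bought but not yet shown to $\mathcal A$, and answers $\mathcal A$ from this store.

> **Algorithm 1 (BOFM).** Input: a fidelity space, a capital $\Lambda$, an algorithm $\mathcal A$.
>
> Choose $\pi$ satisfying (2) and (3) below. For $t=1,2,\dots$
>
> 1. Receive the request $(z_t,x_t,s_t)$ from $\mathcal A$.
> 2. Make the mixture query $(x_t,4Js_t)$ and add its innovations to the store (Lemma 10).
> 3. Draw from the store an observation with the requested law, and pass it to $\mathcal A$ (Lemma 7).

The main task is to choose $\pi$ so that the store never runs out.

### 3.1 Fidelity Selection Criterion

Write $\phi_{\mathcal Z}(z,z')=\langle u_z,u_{z'}\rangle$ in a Hilbert space $H$. Put $e=u_{z_\bullet}$ and $a_z=u_z/(\eta\sqrt{\lambda(z)})$. Lemma 10 shows that
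$$I_\pi(c)=\min_{w\perp e}\ \|w\|^2+c\,q_\pi(w),\qquad q_\pi(w)=\sum_z\pi_z\langle a_z,e-w\rangle^2. \tag{1}$$
A vector $w$ describes a way for the approximation errors to mask a change in $f$. The term $\|w\|^2$ measures how implausible this is. The term $\langle a_z,e-w\rangle^2$ is the rate at which capital spent on $z$ exposes it.

We require vectors $w_0,\dots,w_{J-1}\perp e$ and numbers $M_j>0$ such that
$$\sum_{j}\frac{\langle a_z,e-w_j\rangle^2}{M_j}\le\frac{4J}3\qquad\text{for all }z\in\mathcal Z, \tag{2}$$
$$\min_j\big(\|w_j\|^2+cM_j\big)\le I_\pi(3c)\qquad\text{for }0\le c\le 4J\Lambda/3 . \tag{3}$$
Condition (3) says that $J$ masking vectors account for the limitations of $\pi$ at every scale. Condition (2) says that no fidelity exposes them much faster on average.

The existence of such a mixture follows from a fixed point argument (Lemma 11). Neither condition involves the domain.

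### 3.2 Theoretical Results

**Theorem 1 (A fixed mixture suffices).** *For every fidelity space and every $\Lambda$ there is a mixture $\pi$ with the following property. On every domain, every algorithm with capital $\Lambda$ is simulated by a $\pi$-algorithm with capital $4J\Lambda$. If $\mathcal Z$ is finite, one mixture works for all $\Lambda$.*

For finitely many fidelities, the uniform mixture trivially has overhead $|\mathcal Z|$. Theorem 1 has no dependence on the size or dimension of $\mathcal Z$. Its proof also compares different fidelity spaces for the same objective.

**Theorem 2 (The learning curve classifies fidelity spaces).** *Let $A$ and $B$ be fidelity spaces with $V_A\le V_B$. On every domain, every algorithm using $B$ with capital $\Lambda$ is simulated by an algorithm using $A$ with capital $16J_AJ_B\Lambda$. Conversely, if for some pair $A,B$ such simulation is always possible with capital $C\Lambda$, then $V_A(Cc)\le V_B(c)$ for all $c$.*

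Thus the dimension, smoothness and rank of $\phi_{\mathcal Z}$ matter only through $V$, up to this overhead.

We now return to whole queries. Call an algorithm *$\nu$-blind* if it makes only whole queries, and each fidelity is drawn independently from a fixed distribution $\nu$ after the point has been chosen. The algorithm sees the fidelity but has no control over it.

**Theorem 3 (Informal, whole queries).** *Fix $\eta$ and a tolerance $\delta$. There is a distribution $\nu$, independent of the domain, such that $\nu$-blind algorithms with capital $\Lambda$ times polylogarithmic factors achieve the following.*

*(a) Regret $4S+\delta$, whenever some algorithm with capital $\Lambda$ has regret $S$.*

*(b) Regret at most, up to polylogarithmic factors,*
$$\delta+\sup_{n\ge0}\ R(n)\,V\!\Big(\frac{\eta^2\Lambda}{n+1}\Big), \tag{4}$$
*where $R(n)$ is the regret of any given method that makes $n$ whole queries at $z_\bullet$.*

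The formal version is Theorem 9. In (4), the first factor depends only on the domain and the single-fidelity method, and the second only on the fidelity space.

**Extensions:** Theorems 1 and 2 hold for each fixed $f$, so they also hold under other priors on $f$, provided the error process keeps its law. Since they reproduce the whole transcript, they apply to goals such as level set estimation and integration.

We do not give an efficient method for solving (2) and (3). However, the proof of Theorem 2 shows that any $\pi$ with $I_\pi(4Jc)\ge I(c)$ for $c\le4J\Lambda$ has overhead $16J^2$. By (1), this condition is convex in $\pi$.

## 4 Examples

Our examples are analytic.

### 4.1 Both Overheads Are Tight

**Theorem 4.** *(a) For every $N\ge1$ there is a fidelity space with $J=2N+1$ and the following property. For every $\Lambda\ge16^N$ and every mixture $\pi$, there is a two-point domain on which some algorithm with capital $\Lambda$ has smaller regret than every $\pi$-algorithm with capital less than $N\Lambda/8$.*

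*(b) There is an absolute constant $c_0>0$, and there are pairs of fidelity spaces with $V_A\le V_B$ and $J_A,J_B$ arbitrarily large, for which the factor $16J_AJ_B$ in Theorem 2 cannot be replaced by $c_0J_AJ_B$.*

Part (a) uses approximations with independent errors and geometrically increasing costs. Part (b) compares this space with one in which a single query is useful at many scales simultaneously. The proofs are in Appendix C.

### 4.2 Regret Bounds from the Learning Curve

Estimate $f$ by $\sum_i\beta_ig(z_i,\cdot)$, using $\pi_{z_i}\propto|\beta_i|\sqrt{\lambda(z_i)}$. This gives
$$V(c)\le\Big\|e-\sum_i\beta_iu_{z_i}\Big\|^2+\frac{\eta^2}{c}\Big(\sum_i|\beta_i|\sqrt{\lambda(z_i)}\Big)^2 .$$
In particular $V(c)\le\xi(z)^2+\eta^2\lambda(z)/c$, where $\xi(z)^2=1-\phi_{\mathcal Z}(z,z_\bullet)^2$ is the squared information gap of Kandasamy et al. Below, $\lesssim$ hides constants and polylogarithmic factors.

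**Square-root rates.** Suppose $R(n)\lesssim\sqrt{\Psi/(n+1)}$, the form of the usual information gain bounds (Srinivas et al., 2010). For every $z$,
$$V(\eta^2\Lambda/n)\le\min\{1,n\lambda(z)/\Lambda\}+\min\{\xi(z)^2,n\lambda(z_\bullet)/\Lambda\}.$$
Bounding each minimum by a geometric mean, (4) gives
$$S\lesssim\sqrt{\frac{\Psi\lambda(z_\bullet)}{\Lambda}}\ \min_z\Big(\xi(z)+\sqrt{\lambda(z)/\lambda(z_\bullet)}\Big).$$

**Power laws.** If $R(n)\lesssim(n+1)^{-\alpha}$ and $V(c)\lesssim(1+c)^{-\beta}$, then $S\lesssim\Lambda^{-\min(\alpha,\beta)}$. The bound has the slower of the two rates, so the difficulties of optimisation and of evaluation do not compound.

## 5 Conclusion

In the product-kernel model, the freedom to select fidelities is worth a factor $\Theta(\log\rho)$ in capital in the worst case. A fidelity space is determined by its learning curve up to a factor $\Theta(\log^2\rho)$.

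These results assume known kernels, and the choice of points remains adaptive. The whole-query guarantees weaken as the noise vanishes, and their logarithmic factors are not optimised. Noiseless evaluations and unknown fidelity kernels remain open.

## References

- Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*.
- Cohen, M., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX*.
- de Montbrun, É. and Gerchinovitz, S. (2024). Certified multi-fidelity zeroth-order optimization. *SIAM/ASA J. Uncertain. Quantif.*
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.*
- Fiegel, C., Gabillon, V. and Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*.
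- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Greenshtein, E. (1996). Comparison of sequential experiments. *Ann. Statist.*
- Hansen, O. and Torgersen, E. (1974). Comparison of linear normal experiments. *Ann. Statist.*
- Huang, D., Allen, T., Notz, W. and Miller, R. (2006). Sequential kriging optimization using multiple-fidelity evaluations. *Struct. Multidiscip. Optim.*
- Kandasamy, K., Dasarathy, G., Oliva, J., Schneider, J. and Póczos, B. (2016). Gaussian process bandit optimisation with multi-fidelity evaluations. *NIPS*.
- Kandasamy, K., Dasarathy, G., Schneider, J. and Póczos, B. (2017). Multi-fidelity Bayesian optimisation with continuous approximations. *ICML*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*
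- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. and Talwalkar, A. (2018). Hyperband. *JMLR*.
- Liang, A., Mu, X. and Syrgkanis, V. (2022). Dynamically aggregating diverse information. *Econometrica*.
- Lu, M., Aguilar Escamilla, J., Wang, H. and Lin, Y. (2026). A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization. arXiv:2611.32092.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- Poiani, R., Degenne, R., Kaufmann, E., Metelli, A. and Restelli, M. (2024). Optimal multi-fidelity best-arm identification. *NeurIPS*.
- Poloczek, M., Wang, J. and Frazier, P. (2017). Multi-information source optimization. *NIPS*.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Song, J., Chen, Y. and Yue, Y. (2019). A general framework for multi-fidelity Bayesian optimization with Gaussian processes. *AISTATS*.
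- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Takeno, S. et al. (2020). Multi-fidelity Bayesian optimization with max-value entropy search and its parallelization. *ICML*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

# Appendix

## A Some Ancillary Material

### A.1 Review of Known Results

**Lemma 5 (Knaster et al., 1929).** *Let $C_1,\dots,C_k$ be closed subsets of the probability simplex in $\mathbb R^k$. Suppose every $\sigma$ in the simplex lies in some $C_i$ with $\sigma_i>0$. Then the $C_i$ have a common point.*

**Lemma 6 (Tropp, 2012, from Lieb's concavity theorem).** *For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\log\mathbb Ee^X)$.*

### A.2 Some Technical Results

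Fix an unknown vector $\theta$. A *statistic with information $A$* is a random vector with law $\mathcal N(A\theta,A)$. For example, an observation $y\sim\mathcal N(\langle h,\theta\rangle,1)$ gives the statistic $hy$ with information $hh^\top$.

The next lemma is a matrix form of the sequential comparisons of Greenshtein (1996) and Liang et al. (2022). By *coins* we mean auxiliary randomness that is independent of everything else.

**Lemma 7 (The store).** *At step $t$, a client submits a vector $h_t$. A server then receives a vector which, given the past and the coins, is a statistic with information $A_t\succeq0$. Suppose $h_t$ and $A_t$ are functions of the earlier answers and the coins. As long as*
$$P_t:=\sum_{i\le t}(A_i-h_ih_i^\top)\succeq0,$$
*the server can give an answer whose law, given the earlier answers and the coins, is $\mathcal N(\langle h_t,\theta\rangle,1)$.*

**Proof:** The server maintains a vector which, given the answers so far and the coins, is a statistic with information $P_t$. It starts at $0$.

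At step $t$, adding the received vector gives a statistic $\tau$ with information $P=P_{t-1}+A_t\succeq hh^\top$, where $h=h_t$. Hence $h$ lies in the range of $P$, and $h^\top P^+h\le1$ for the pseudo-inverse $P^+$. Using fresh private noise, the server answers
$$y=h^\top P^+\tau+\mathcal N(0,\,1-h^\top P^+h).$$
Then $y\sim\mathcal N(\langle h,\theta\rangle,1)$ and $\operatorname{Cov}(\tau,y)=h$. So $\tau-hy$ is independent of $y$ and is a statistic with information $P-hh^\top=P_t$. The server keeps it. ∎

The last lemma says that regret is stable under a slight inflation of the posterior. The conditioning step follows the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015).

**Lemma 8.** *Let $\delta\in(0,1/2]$ and $\ell=16\log(2|\mathcal X|/\delta)$. Let $\mu\in\mathbb R^{\mathcal X}$, and let $\varepsilon$ be a centred Gaussian vector with variances at most $1$. Let $x_\star$ maximise $\mu+\varepsilon$, and put $U(t)=\mathbb E\max(\mu+t\varepsilon)-\max\mu$. Then*
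$$U(1+t)-U(1)\le t\ell\,(U(1)+\delta)\quad\text{for }0\le t\le1/\ell, \tag{5}$$
$$0\le U(1)\le\mathbb E\,\varepsilon(x_\star)\le\ell\,(U(1)+\delta). \tag{6}$$

**Proof:** Let $x_0$ maximise $\mu$. Write $\varepsilon(x)-\varepsilon(x_0)=s_xZ_x$ with $Z_x$ standard normal and $s_x\le2$, and omit points with $s_x=0$. With $b_x(y)=(y+\mu(x_0)-\mu(x))/s_x$,
$$U(t)=\int_0^\infty\mathbb P\big(\exists x:\ tZ_x>b_x(y)\big)\,dy .$$
Set $t=1+1/\ell\le2$ and $T=\sqrt{\ell/2}\ge3$. By a union bound, the points with $b_x(y)>T$ contribute at most
$$2|\mathcal X|\int_T^\infty\mathbb P(Z>b/2)\,db\le2|\mathcal X|e^{-T^2/8}=\delta .$$

For fixed $y$, let $Y=\max(Z_x-b_x)$ over the remaining points. If one of them has $tZ_x>b_x$, then $Y>-T/\ell$.

Fix such a point $x$, and condition on the residuals $Z_{x'}-\mathbb E[Z_{x'}Z_x]Z_x$, which are independent of $Z_x$. Correlations are at most $1$, so the event $E_x$ that $x$ is the first point attaining $Y$ is an upper half-line in $Z_x$. The normal hazard rate is at most $T+1$ on $(-\infty,T]$. Therefore
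$$\mathbb P(E_x,\,Z_x>b_x-T/\ell)\le e^{T(T+1)/\ell}\,\mathbb P(E_x,\,Z_x>b_x)\le2\,\mathbb P(E_x,\,Z_x>b_x).$$
Summing over $x$ and integrating over $y$ gives $U(1+1/\ell)\le2U(1)+\delta$. Convexity of $U$ now gives (5).

For (6), use Jensen's inequality, the bound $\max(\mu+\varepsilon)\le\max\mu+\varepsilon(x_\star)$, and the bound $U(1+t)\ge U(1)+t\,\mathbb E\varepsilon(x_\star)$. ∎

## B Analysis

We begin with the formal version of Theorem 3.

**Theorem 9.** *Let $\Lambda\ge\lambda_{\max}$, $\delta\in(0,1/2]$ and*
$$L=\log\frac{2|\mathcal X|(1+\eta^{-2})\Lambda}{\delta\,\lambda_{\min}} .$$
*There are an absolute constant $C$ and a finitely supported distribution $\nu$, depending only on the fidelity space, $\eta$ and $\Lambda$, such that the following hold on every finite domain.*

*(a) If some algorithm with capital $\Lambda$ has regret $S$, then some $\nu$-blind algorithm with capital $C(1+\eta^{-2})JL^3\Lambda$ has regret at most $4S+\delta$.*

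*(b) For each $n\ge0$, let $R(n)$ be the regret of a given algorithm making $n$ whole queries at $z_\bullet$. Some $\nu$-blind algorithm with capital $C(1+\eta^{-2})JL^4\Lambda$ has regret at most $CL^4(R_\star+\delta)$, where*
$$R_\star=\max_{0\le n\le 8J\Lambda/\lambda_{\min}}R(n)\,V\!\Big(\frac{\eta^2\Lambda}{n+1}\Big).$$

Section B.1 sets up notation and Section B.2 proves the central matrix inequality. Section B.3 deduces Theorems 1 and 2, and Section B.4 proves Theorem 9.

### B.1 Set Up & Notation

Write $\phi_{\mathcal X}(x,x')=\langle\psi_x,\psi_{x'}\rangle$, where the $\psi_x$ span $\mathbb R^m$. Then $g(z,x)=W(u_z\otimes\psi_x)$, where $W$ is the centred Gaussian process on $H\otimes\mathbb R^m$ whose covariance is the inner product.

Define $\theta\in\mathbb R^m$ by $\langle\theta,v\rangle=W(e\otimes v)$, so that $f(x)=\langle\theta,\psi_x\rangle$. The restriction of $W$ to $e^\perp\otimes\mathbb R^m$ is independent of $\theta$. Fixing $f$ means fixing $\theta$.

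After rescaling, the query $(z_i,x_i,s_i)$ returns $W(b_i)+\mathcal N(0,1)$, where $b_i=\sqrt{s_i}\,a_{z_i}\otimes\psi_{x_i}$. Given $\theta$, the observations from a fixed list $\mathcal D$ of queries have a law $\mathcal N(G\theta,\Gamma)$ with $\Gamma\succeq\mathrm{Id}$. Define
$$\mathcal I(\mathcal D)=G^\top\Gamma^{-1}G,\qquad D(\mathcal D)=\sum_is_i\psi_{x_i}\psi_{x_i}^\top .$$
The first matrix is the information about $\theta$. The second records where the capital was spent, and ignores the fidelities.

### B.2 Some Technical Lemmas

**Lemma 10.** *(a) Given the earlier observations, the $i$th observation is an invertible affine function of an* innovation $\tilde y_i$. *Given $\theta$ and the past, $\tilde y_i\sim\mathcal N(\langle h_i,\theta\rangle,1)$, where $h_i$ depends only on the first $i$ queries. Moreover $\mathcal I(\mathcal D)=\sum_ih_ih_i^\top$. This also holds for adaptive queries.*

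*(b) For every $v\in\mathbb R^m$,*
$$v^\top\mathcal I(\mathcal D)v=\min_{w\in e^\perp\otimes\mathbb R^m}\ \|w\|^2+\sum_i\langle b_i,e\otimes v-w\rangle^2 . \tag{7}$$

*(c) Equation (1) holds. If $\mathcal D$ consists of mixture queries for $\pi$, then $\mathcal I(\mathcal D)=I_\pi(D(\mathcal D))$.*

**Proof:** For (a), multiply the observations by the inverse Cholesky factor of $\Gamma$, which is lower triangular. Adaptive queries have the same conditional laws, by Section 2.1.

For (b), define $Kw=(\langle b_i,w\rangle)_i$ on $e^\perp\otimes\mathbb R^m$, so that $\Gamma=\mathrm{Id}+KK^*$. Apply the ridge regression identity $r^\top\Gamma^{-1}r=\min_w\|w\|^2+\|r-Kw\|^2$ to $r=Gv$.

For (c), on a one-point domain the posterior variance is $1/(1+\mathcal I)$, so (7) gives (1). In general, the sum in (7) is the quadratic form of $Q\otimes D$, where $Q=\sum_z\pi_za_za_z^*$. In an eigenbasis of $D$, with eigenvalues $d_k$, the minimisation separates and equals $\sum_kv_k^2I_\pi(d_k)$. ∎

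**Lemma 11.** *For every $\Lambda$ there are $\pi$, $w_j$ and $M_j$ satisfying (2) and (3), with $\pi_{z_\bullet}\ge1/3$.*

**Proof:** Put $\bar c=4J\Lambda/3$ and $m_j=2^j\|a_{z_\bullet}\|^2$ for $0\le j<J$. By the definition of $J$, we have $\langle a_z,e\rangle^2\le m_{J-1}$ for all $z$.

Let $\mathcal Z_0\subset\mathcal Z$ be a finite set, to be chosen below. For a distribution $\sigma$ on $\mathcal Z_0$, define
$$w_j(\sigma)=\operatorname*{argmin}_{w\perp e}\ \|w\|^2+\bar c\max\{q_\sigma(w),m_j\},\qquad M_j(\sigma)=\max\{q_\sigma(w_j(\sigma)),m_j\}.$$
Comparison with $w=0$ gives $\|w_j\|^2\le\bar c\,m_{J-1}$. The objective is strongly convex in $w$, and continuous in $\sigma$ uniformly on this ball. Hence $w_j$ and $M_j$ are continuous in $\sigma$.

*Condition (2).* Let $F_z(\sigma)$ denote its left side. Then
$$\sum_z\sigma_zF_z(\sigma)=\sum_j q_\sigma(w_j)/M_j\le J .$$
So the closed sets $\{\sigma:F_z(\sigma)\le J\}$, $z\in\mathcal Z_0$, satisfy the hypothesis of Lemma 5. Fix a common point $\sigma$.

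The quantity $\sqrt{F_z(\sigma)}$ is a seminorm of $a_z$, with Lipschitz constant at most $\sqrt{J(1+\bar c\,m_{J-1})/m_0}$. This bound does not depend on $\mathcal Z_0$, and $\{a_z:z\in\mathcal Z\}$ is compact. We can therefore choose $\mathcal Z_0$ in advance so that $F_z(\sigma)\le4J/3$ on all of $\mathcal Z$.

*Condition (3).* Let $\pi$ put weight $2/3$ on $\sigma$ and weight $1/3$ on $z_\bullet$. Then $3q_\pi(w)=2q_\sigma(w)+m_0$ for all $w\perp e$.

Let $0\le c\le\bar c$, and let $w$ attain $I_\pi(3c)$ in (1). Comparison with $0$ shows that $q_\sigma(w)\le q_\sigma(0)\le m_{J-1}$. Take the least $j$ with $m_j\ge q_\sigma(w)$. Then $m_j\le3q_\pi(w)$, and the definition of $w_j$ gives
$$\|w_j\|^2+\bar c\,(M_j-m_j)\le\|w\|^2 .$$
Since $M_j\ge m_j$ and $c\le\bar c$, we obtain $\|w_j\|^2+cM_j\le\|w\|^2+cm_j\le I_\pi(3c)$. ∎

The next lemma is the core of the paper. It passes from one point to an arbitrary domain.

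**Lemma 12.** *Let $\pi$ satisfy (2) and (3). On every domain, every list $\mathcal D$ with total capital at most $\Lambda$ satisfies*
$$\mathcal I(\mathcal D)\preceq I_\pi\big(4J\,D(\mathcal D)\big).$$
*In particular, $I(c)\le I_\pi(4Jc)$ for $c\le\Lambda$.*

**Proof:** The eigenvalues of $D=D(\mathcal D)$ lie in $[0,\Lambda]$. Assign the eigenspace of each eigenvalue $d$ to an index $j$ that attains the minimum in (3) at $c=4Jd/3$. Given $v$, let $v=\sum_jv_j$ be the resulting orthogonal decomposition.

We use $w=\sum_jw_j\otimes v_j$ in (7). Its squared norm is $\sum_j\|w_j\|^2\|v_j\|^2$. By the Cauchy–Schwarz inequality and (2),
$$\langle b_i,e\otimes v-w\rangle^2=s_i\Big(\sum_j\langle a_{z_i},e-w_j\rangle\langle\psi_{x_i},v_j\rangle\Big)^2\le\frac{4J}3\,s_i\sum_jM_j\langle\psi_{x_i},v_j\rangle^2 .$$
The right side no longer depends on $z_i$. Summing over $i$ and applying (3) on each eigenspace,
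$$v^\top\mathcal I(\mathcal D)v\le\sum_jv_j^\top\Big(\|w_j\|^2\,\mathrm{Id}+\frac{4J}3M_jD\Big)v_j\le v^\top I_\pi(4JD)\,v .$$
The last claim is the case of a one-point domain. ∎

### B.3 Proof of Theorems 1 and 2

**Theorem 1.** Fix $\theta$ and run Algorithm 1 with the mixture of Lemma 11. Let $\mathcal D_t$ be the first $t$ requests of $\mathcal A$, and put $D_t=D(\mathcal D_t)$.

By Lemma 10(a), answering request $t$ amounts to supplying an innovation with law $\mathcal N(\langle h_t,\theta\rangle,1)$, where $\sum_{i\le t}h_ih_i^\top=\mathcal I(\mathcal D_t)$. By Lemma 10(a) and (c), the innovations of the $t$th real mixture query form, given the past, a statistic with information
$$A_t=I_\pi(4JD_t)-I_\pi(4JD_{t-1}).$$
Both $h_t$ and $A_t$ are functions of the earlier answers and the coins of $\mathcal A$. By Lemma 12,
$$P_t=I_\pi(4JD_t)-\mathcal I(\mathcal D_t)\succeq0$$
at every step of every run. Lemma 7 therefore supplies every answer with the correct conditional law. The capital spent is at most $4J\Lambda$.

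If $\mathcal Z$ is finite, take a limit point of the mixtures as $\Lambda\to\infty$. Since $I_\pi$ is continuous in $\pi$, the limit satisfies the inequality of Lemma 12 for all lists. ∎

**Theorem 2.** Apply Lemma 11 to $B$ with capital $\Lambda$, and to $A$ with capital $4J_B\Lambda$. For $c\le4J_B\Lambda$, the resulting mixtures satisfy
$$I_{\pi_B}(c)\le I_B(c)\le I_A(c)\le I_{\pi_A}(4J_Ac).$$
By Lemma 12, any list of queries in $B$ with capital at most $\Lambda$ has
$$\mathcal I(\mathcal D)\preceq I_{\pi_B}(4J_BD)\preceq I_{\pi_A}(16J_AJ_BD).$$
Now repeat the previous proof, using the mixture queries $(x_t,16J_AJ_Bs_t)$ for $\pi_A$.

For the converse, take the one-point domain. Every algorithm using $A$ with capital $Cc$ ends with posterior variance at least $V_A(Cc)$. So its mean squared error for $f$ is at least $V_A(Cc)$. By simulating mixture queries in $B$, it can bring this error arbitrarily close to $V_B(c)$. ∎

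### B.4 Proof of Theorem 9

Take $\pi$ from Lemma 11 with capital $(1+\eta^2)\Lambda$. Define
$$\bar\lambda=\Big(\sum_z\frac{\pi_z}{\lambda(z)}\Big)^{-1},\qquad\nu_z=\frac{\bar\lambda\,\pi_z}{\lambda(z)},\qquad Q=\sum_z\pi_za_za_z^* .$$
The mean cost under $\nu$ is $\bar\lambda$. Let $H_0\ni e$ be the span of the $u_z$ with $\pi_z>0$. The restriction of $W$ to $H_0\otimes\mathbb R^m$ is a finite-dimensional standard Gaussian vector $\omega$.

Let $\ell$ be as in Lemma 8. Both $\ell$ and $J$ are $O(L)$. All implied constants below are absolute.

**Lemma 13 (Rounding).** *Let $\Lambda\le\Lambda_1=O(L^2\Lambda)$. If a $\pi$-algorithm $\mathcal A$ with capital $\Lambda_1$ has regret $S$, then some $\nu$-blind algorithm with capital $O((1+\eta^{-2})L^3\Lambda_1)$ has regret at most $4S+\delta$.*

Part (a) of Theorem 9 follows from Theorem 1 and this lemma.

#### B.4.1 Proof of Lemma 13

Random whole queries match the information in mixture queries only up to an additive error, as in online row sampling (Cohen et al., 2016). We cover this error by running $\mathcal A$ on a perturbation of $\omega$ that we partly know. Repeating the procedure removes the effect of the perturbation.

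Put $\epsilon=1/(8\ell)$ and $\gamma=C_0(1+\eta^{-2})L^2$, where $C_0$ is a large constant.

**One round.** Let $\mathcal N(\mu,\Sigma)$ be the current posterior of $\omega$, so that $0\prec\Sigma\preceq\mathrm{Id}$. Draw $\zeta\sim\mathcal N(0,\Sigma)$ and define
$$\omega'=\mu+\sqrt{1-\epsilon}\,(\omega-\mu)+\sqrt\epsilon\,\zeta .$$
Given the past, $\omega'$ has the same law as $\omega$. Hence $\omega'$ has the prior law. We have two sources of information about it.

- Given the past and $\omega'$, we have $\zeta\sim\mathcal N(\sqrt\epsilon(\omega'-\mu),(1-\epsilon)\Sigma)$. So $\zeta$ yields a statistic with information $\frac{\epsilon}{1-\epsilon}\Sigma^{-1}\succeq\epsilon\,\mathrm{Id}$.
- A whole query returns $\langle b,\omega\rangle+\mathcal N(0,1)$ after rescaling, where $b=u_z\otimes\psi_x/\eta$. After subtracting known terms, it yields a statistic for $\omega'$ with information $bb^\top/(1-\epsilon)\succeq bb^\top$.

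Run $\mathcal A$ from the start against $\omega'$. Its mixture query $(x,s)$ is a batch of requests with total information $s\,Q\otimes\psi_x\psi_x^\top$. Cut $s$ into finitely many pieces $s'\le\bar\lambda/\gamma$. For each piece, with probability $\gamma s'/\bar\lambda$, make a whole query at $x$ with fidelity drawn from $\nu$. Then answer $\mathcal A$ by Lemma 7 with parameter $\omega'$, counting these random draws among the coins.

*Abort* the round if the store condition fails, or as soon as its spending exceeds $8\gamma\Lambda_1$. Since $\lambda_{\max}\le\Lambda_1$, a round spends at most $9\gamma\Lambda_1$. It makes at most $N=9\gamma\Lambda_1/\lambda_{\min}$ queries.

**The probability of aborting.** Condition on the past, $\omega$ and $\zeta$. Each piece has conditional expected cost $\gamma s'$. By Markov's inequality, overspending has probability at most $1/8$.

For piece $i$, let $B_i=s'Q\otimes\psi_x\psi_x^\top$. Let $Y_i=bb^\top$ if a query is made, and $Y_i=0$ otherwise. Then $0\preceq\eta^2Y_i\preceq\mathrm{Id}$, and the conditional mean of $Y_i$ is $\gamma B_i$. Since $e^{-y}\le1-y/2$ on $[0,1]$ and the logarithm is operator monotone, conditionally
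$$\log\mathbb Ee^{-\eta^2Y_i}\preceq-\eta^2\gamma B_i/2 .$$

Put $X_t=\eta^2\sum_{i\le t}(\gamma B_i/2-Y_i)$, stopped when the round ends. By Lemma 6, the process $N+1+\operatorname{tr}(e^{X_t}-\mathrm{Id})$ is a supermartingale, and it starts at $N+1$. The matrix $X_t$ has at most $N$ negative eigenvalues, so this process is at least the exponential of the largest eigenvalue of $X_t$.

By the maximal inequality for nonnegative supermartingales, with probability at least $7/8$ we have, for all $t$,
$$\sum_{i\le t}B_i\preceq\frac2\gamma\sum_{i\le t}Y_i+\frac{2\log(8N+8)}{\eta^2\gamma}\,\mathrm{Id}\preceq\sum_{i\le t}Y_i+\epsilon\,\mathrm{Id}.$$
The last step holds for large $C_0$, because $\log(8N+8)=O(L)+\log C_0$. On this event the store condition never fails. So the conditional probability of aborting is at most $1/4$.

**Progress in a round.** Let $r$ and $r'$ be the regrets of maximising the posterior mean before and after the round. Let $F$ be the target function of $\omega'$.

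For the analysis only, complete an aborted run using fresh observations of $\omega'$. Let $\hat x$ be the output of the completed run. By Lemma 7, $\mathbb E[\max F-F(\hat x)]=S$. Also $\mathbb E\max F=\mathbb E\max f$, and $-f(\hat x)\le\max(2F-f)-2F(\hat x)$. Hence
$$\mathbb E[\max f-f(\hat x)]\le2S+\mathbb E\max(2F-f)-\mathbb E\max f .$$

Given the past, $2F-f$ is Gaussian with the same mean as $f$. Its covariance is that of $f$ multiplied by $5-4\sqrt{1-\epsilon}$, which lies in $[1,(1+2\epsilon)^2]$. Apply (5) to the posterior of $f$, for which $\mathbb EU(1)=r$. The right side above is then at most $2S+(r+\delta)/4$.

Consider recommending $\hat x$ if the round finishes, and the old recommendation otherwise. Regrets are nonnegative, and the abort probability was bounded conditionally on $\omega$ and the past. Maximising the posterior mean is at least as good as this rule, so
$$r'\le2S+\frac{r+\delta}4+\frac r4 .$$
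Initially $r\le\sqrt{2\log|\mathcal X|}\le\ell$. After $\lceil\log_2(2\ell/\delta)\rceil=O(L)$ rounds, the regret is at most $4S+\delta$. ∎

#### B.4.2 Proof of Theorem 9(b)

By Lemma 13, it suffices to give a $\pi$-algorithm with capital $O(JL\Lambda)$ and regret $O(L^4(R_\star+\delta))$.

**A multilevel decomposition.** Let $e_j$ be an orthonormal eigenbasis of $Q$ on $H_0$. The eigenvalues satisfy $0<q_j\le1/(\eta^2\lambda_{\min})$. The functions $G_j(x)=W(e_j\otimes\psi_x)$ are independent $\mathcal{GP}(0,\phi_{\mathcal X})$ samples, and $f=\sum_j\alpha_jG_j$ with $\alpha_j=\langle e,e_j\rangle$.

The mixture query $(x,s)$ is equivalent to independent observations of the $G_j(x)$ with noise variances $1/(sq_j)$. In particular,
$$V_\pi(c)=\sum_j\frac{\alpha_j^2}{1+cq_j}.$$

Let $n_k=2^k-1$. Call $j$ *live* at stage $k$ if $8J\Lambda\eta^2q_j\ge n_k$, and *frozen* otherwise. Let $T_k$ be the sum of $\alpha_j^2$ over frozen $j$. Then $T_k$ is nondecreasing, $T_0=0$, and $T_k=1$ once $n_k>8J\Lambda/\lambda_{\min}$. Let $K=O(L)$ be the last stage with $T_K\le1/(12\ell^2)$.

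For $k\le K$, the bound $n_{k+1}\le2(n_k+1)$ and Lemma 12 give
$$T_{k+1}\le2V_\pi\Big(\frac{8J\Lambda\eta^2}{n_{k+1}}\Big)\le2V\Big(\frac{\eta^2\Lambda}{n_k+1}\Big),\qquad\text{so}\quad T_{k+1}R(n_k)\le2R_\star . \tag{8}$$

**The algorithm.** In stage $k=0,\dots,K$, draw a posterior sample $\tilde G_j$ of each frozen component. Run the given $n_k$-query algorithm on
$$F=\sum_{\text{live}}\alpha_jG_j+\sum_{\text{frozen}}\alpha_j\tilde G_j .$$
To answer its query at $x$, make the mixture query $(x,8J\Lambda/n_k)$. Add noise so that each live $G_j(x)$ is observed with variance exactly $\eta^2$, and retain only these degraded observations. Combine them with the $\tilde G_j(x)$ and add $\mathcal N(0,T_k\eta^2)$. The result is $F(x)+\mathcal N(0,\eta^2)$.

Posteriors always refer to the retained data. Given these data the $G_j$ are independent, and the live ones share a common covariance. The posterior of a component does not change once it is frozen. After stage $K$, recommend the maximiser of the posterior mean.

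**Two inequalities.** Let $x_\star$ be the first maximiser of $f$. Let $r_k$ be the regret of maximising the posterior mean after stage $k$. Define
$$d_k=\sum_{j\text{ frozen at }k}\alpha_j\big(G_j-\mathbb E[G_j\mid\text{data}]\big),\qquad\iota_k=\mathbb E\,d_k(x_\star).$$
Define $\tilde d_k$ in the same way from the samples $\tilde G_j$, so that $F=f-d_k+\tilde d_k$.

The function $F$ has the prior law, so the output $\hat x$ of stage $k$ satisfies $\mathbb E[\max F-F(\hat x)]=R(n_k)$. Also $\mathbb Ed_k(\hat x)=0$. Hence $r_k\le R(n_k)+\mathbb E\tilde d_k(\hat x)$. Moreover,
$$\tilde d_k(\hat x)/\ell\le\max(F+\tilde d_k/\ell)-F(\hat x).$$
Condition on the earlier data and the live components. Then $f-d_k$ is fixed, and $d_k$ and $\tilde d_k$ have the same centred Gaussian law. By (5) and (6), $\iota_k\ge0$, and the right side has mean at most $R(n_k)+\iota_k+\delta$. Therefore
$$r_k\le2\ell\,\big(R(n_k)+\iota_k+\delta\big). \tag{9}$$

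After stage $k$, write the posterior error of $f$ as $d_k+l_k$, where $l_k$ comes from the live components. By (6) and $\iota_k\ge0$, we have $\mathbb E\,l_k(x_\star)\le\ell(r_k+\delta)$. Since the live components are independent with a common covariance,
$$\mathbb E[d_{k+1}-d_k\mid\text{data},d_k,l_k]=\frac{T_{k+1}-T_k}{1-T_k}\,l_k .$$
The conditioning determines $f$, and hence $x_\star$. Using $T_k\le1/2$ and (9), we get
$$\iota_{k+1}-\iota_k\le6\ell^2\,(T_{k+1}-T_k)\big(R(n_k)+\iota_k+\delta\big). \tag{10}$$

**Conclusion.** Let $\iota=\max_{k\le K}\iota_k$. Sum (10), using $\iota_0=0$, (8) and $T_K\le1/(12\ell^2)$. This gives $\iota\le12\ell^2KR_\star+(\iota+\delta)/2$, so $\iota\le24\ell^2KR_\star+\delta$.

Since $T_{K+1}>1/(12\ell^2)$, inequality (8) also gives $R(n_K)\le24\ell^2R_\star$. By (9),
$$r_K\le48\ell^3(K+1)R_\star+4\ell\delta .$$
The capital spent is at most $8JK\Lambda$. ∎

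**Remark 14 (Continuous domains).** Theorems 1 and 2 hold for infinite $\mathcal X$ with the same proofs. At each step, all matrices act on the span of the finitely many $\psi_x$ queried so far.

Theorem 9 extends to $[0,1]^d$ with a Hölder continuous kernel, as follows. Let $[x]$ be the nearest point of a grid, and put $\Delta^2=\mathbb E\sup_x(f(x)-f([x]))^2$. By Dudley's entropy bound, $\Delta$ decays polynomially with the mesh.

Move the queries of a $\pi$-algorithm with capital $\Lambda_1$ to the grid. Each $g(z,\cdot)$ has the law of $f$, so the joint law of $g$ and the observations changes by at most $\Lambda_1\Delta^2/(2\eta^2\lambda_{\min})$ in Kullback–Leibler divergence. For $n$ single-fidelity queries the bound is $n\Delta^2/(2\eta^2)$. Rounding the recommendation or the maximiser costs at most $\Delta$. By the Pinsker and Cauchy–Schwarz inequalities, a polynomially fine grid changes these regrets by at most $\delta$. For such a grid $\log|\mathcal X|$ is $d$ times a logarithmic term.

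## C Addendum to Examples

Take $\eta=1$. Any finite family of nonzero vectors $a_z$ with a chosen target defines a fidelity space, through $u_z=a_z/\|a_z\|$ and $\lambda(z)=\|a_z\|^{-2}$. Let $e,\epsilon_0,\dots,\epsilon_N$ be orthonormal. Define the space $A$ by
$$a_j=2^{-j}(e+2^{-j}\epsilon_j)\quad(0\le j<N),\qquad a_N=2^{-N}e\quad\text{(the target)}.$$
Then $\rho=4^N$ and $J_A=2N+1$. The errors are independent, so
$$I_\pi(c)=\sum_{j<N}\Big(4^{-j}+\frac{4^j}{\pi_jc}\Big)^{-1}+4^{-N}\pi_Nc . \tag{11}$$

### C.1 Proof of Theorem 4(a)

Fix $\pi$. Averaging over $k$ shows that some $k<N$ has $\sum_{j\ge k}\pi_j4^{k-j}\le4/(3N)$. For $C<N/8$, equation (11) gives
$$I_\pi(C16^k)\le\sum_{j<k}4^j+C4^k\sum_{j\ge k}\pi_j4^{k-j}<\frac{4^k}3+\frac{4^k}6=\frac{4^k}2 .$$

Take the two-point domain with $\psi_\pm=\pm4^k/\sqrt\Lambda\in\mathbb R$. By Lemmas 7 and 10, a $\pi$-algorithm with capital $C\Lambda$ can be simulated from one statistic with information $I_\pi(C16^k)$. In contrast, spending $\Lambda$ on fidelity $k$ gives information $4^k/2$.

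The optimal regret with information $i$ is $|\psi_+|\,\mathbb E|\theta|\,\big(1-\sqrt{i/(1+i)}\big)$, which is strictly decreasing in $i$. ∎

### C.2 Proof of Theorem 4(b)

Let $r\ge1$, $n=16^r$ and $N=2n$. The space $B$ has target $2^{-N}e$, and one further fidelity for each $x\in\{\pm1\}^n$:
$$a_x=\frac12\sum_{k=1}^nx_k\,p_{k+r},\qquad p_j=2^{-j}\Big(e+\sum_{j<l\le N}2^{-l}\epsilon_l\Big).$$
Both $J_A$ and $J_B$ are of order $n$.

**The learning curves.** For $1\le i\le N$, the inner product $\langle p_j,e-2^i\epsilon_i\rangle$ equals $2^{-j}$ if $j\ge i$, and $0$ otherwise. So every vector $a$ of $B$ satisfies $|\langle a,e-2^i\epsilon_i\rangle|\le2^{-i}$. Also $|\langle a,e\rangle|\le1$. By (1),
$$I_B(c)\le\min\Big\{c,\ \min_{1\le i\le N}(4^i+4^{-i}c)\Big\}.$$
We check from (11) that $I_A(256c)\ge I_B(c)$.

- If $c\le1$, fidelity $1$ gives information at least $c$.
- If $16^{i-1}<c\le16^i$ with $1\le i\le N-2$, fidelity $i+1$ gives at least $2\cdot4^i\ge I_B(c)$.
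- If $c>16^{N-2}$, the target gives $256c\,4^{-N}\ge4^{N-1}+4^{1-N}c$.

Dividing the costs of $A$ by $256$ therefore gives $V_A\le V_B$, and leaves $J_A$ unchanged. It remains to show that the original $A$ needs overhead of order $n^2$.

**An experiment in $B$.** Let $\mathcal X=\{\pm1\}^n$ and $\Lambda=2\cdot16^n$. Put
$$\psi_x=\Lambda^{-1/2}(4^kx_k)_{k=1}^n,\qquad v=(2^{-k})_{k=1}^n .$$
Query each point $x$ at fidelity $x$ with capital $2^{-n}\Lambda$. By Jensen's inequality, the sum in (7) is at least $\langle\bar b,e\otimes v-w\rangle^2$, where
$$\bar b=\sqrt\Lambda\,2^{-n}\sum_xa_x\otimes\psi_x=\frac12\sum_{k=1}^n4^k\,p_{k+r}\otimes\mathbf e_k$$
and $\mathbf e_k$ is the standard basis of $\mathbb R^n$.

We have $\langle\bar b,e\otimes v\rangle=n2^{-r}/2$. The projection of $\bar b$ onto $e^\perp\otimes\mathbb R^n$ has squared norm at most $n16^{-r}/12=1/12$. Hence this experiment has
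$$v^\top\mathcal Iv\ge\frac{n^24^{-r}/4}{1+1/12}=\frac3{13}\,n^{3/2}. \tag{12}$$

**All experiments in $A$.** Consider any list that spends $t_j\Lambda$ on fidelity $j$, with $\sum_jt_j\le t$. For an integer $k$, let $v^{>k}$ be $v$ with the coordinates of index at most $k$ set to zero. Then
$$\|v^{>k}\|^2\le4^{-k}/3,\qquad|\langle\psi_x,v-v^{>k}\rangle|\le2^{k+1}/\sqrt\Lambda .$$
Use $w=\sum_{j<N}2^j\epsilon_j\otimes v^{>k_j}$ in (7). Fidelity $j<N$ contributes at most $4^{j-k_j}/3+4t_j4^{k_j-j}$.

If $t_j>0$, choose $k_j$ with $4^{j-k_j}\in[2\sqrt{t_j},8\sqrt{t_j})$, which makes the contribution at most $5\sqrt{t_j}$. If $t_j=0$, choose $k_j=n$, which makes it zero. The target contributes at most $4^{1-n}t$. By the Cauchy–Schwarz inequality,
$$v^\top\mathcal Iv\le5\sqrt{2nt}+4^{1-n}t . \tag{13}$$

By Lemma 10(a) and the chain rule, the Kullback–Leibler divergence of the transcript under $\theta=v$ from the transcript under $\theta=0$ is $\frac12\mathbb E[v^\top\mathcal Iv]$, for any adaptive algorithm. Post-processing cannot increase it. For $t\le n^2/2000$, the right side of (13) is smaller than that of (12). So no algorithm using $A$ with capital $n^2\Lambda/2000$ simulates the experiment in $B$. ∎
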